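\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Phase Transitions of End-Cut Preference in Survival Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When no covariate carries a signal, maximizing the logrank statistic tends to split off a small child node. We determine the size $K$ of this child for $n$ subjects and any number $p=p_n$ of independent noise covariates. \citet{Su:2025} asserted that for $p=1$ the cutpoint lies within $O(1/n)$ of the boundary. We show that this event has probability tending to zero, and that $\log K/\log n$ is instead asymptotically uniform on $(0,1)$. The $O(1/n)$ conclusion becomes true at a sharp threshold: if $p/\log\log n\to\lambda$, then $\PP(K=1)\to1-e^{-\lambda}$, and $K=1$ with high probability when $\log\log n\ll p\ll n^2$. These results allow arbitrary censoring and the usual weights. For the unweighted statistic, under a mild condition on early censoring, we also show that $K=k$ when $n^k\ll p\ll n^{k+1}$, and that $K$ stops growing at an explicit multiple of $\sqrt n$ however large $p$ becomes.
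\end{abstract}

\section{Introduction}\label{sec-intro}

Survival trees adapt recursive partitioning \citep{Breiman:1984} to censored event times. In a common construction \citep{Segal:1988,LeBlanc:1993}, a greedy search (GS) runs through all covariates and cutpoints and keeps the split with the largest logrank statistic \citep{Mantel:1966,Peto:1972}. Applications often supply many irrelevant covariates, so the behavior of this search on noise determines what an informative split has to beat.

End-cut preference (ECP) is the tendency of GS to cut a noise covariate near an end of its range. For regression trees, \citet{Breiman:1984} and \citet{Ishwaran:2015} showed that the size $K$ of the smaller child is $o_p(n)$. \citet{Cattaneo:2024} gave positive lower bounds on $\PP(n^a\le K\le n^b)$ and conjectured that $\log K/\log n$ is asymptotically uniform. \citet{Cattaneo:2026} treat causal trees with a fixed number of covariates, and \citet{Ferger:2025} shows that the maximizer of the standardized empirical process moves to the endpoints. For the logrank statistic, ECP was seen in simulations by \citet{Schmid:2016}. The closest work is \citet{Su:2025}, whose Theorem~1 states that, with one noise covariate, the cutpoint lies within $O(1/n)$ of the boundary with probability tending to one.

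In this article, we correct that statement and replace it by limit laws for every growth rate of the number $p$ of covariates. For the unweighted statistic with no minimum node size, the results are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Number of covariates & Size of the smaller child\\
\hline
$p\ll\log\log n$ & $\log K/\log n\Rightarrow\mathrm{Uniform}(0,1)$\\
$p\sim\lambda\log\log n$ & $K=1$ with probability $1-e^{-\lambda}$, otherwise as above\\
$\log\log n\ll p\ll n^2$ & $K=1$\\
$n^k\ll p\ll n^{k+1}$ & $K=k$\\
$\log p\ge\sqrt n\log n$ & $K\sim\text{constant}\times\sqrt n$\\
\hline
\end{tabular}
\end{center}
In particular, we obtain a necessary and sufficient condition for the $O(1/n)$ conclusion.

The first transition comes from a competition. Children of intermediate size produce a maximum near $2\log\log n$, by the theorem of \citet{Darling:1956}. A child consisting of one early failure has a very small variance estimate, and hence a statistic with a polynomial tail. Both ingredients have precedents. The inaccuracy of the $\chi^2$ approximation for unbalanced groups was documented by \citet{Kellerer:1983} and \citet{Vandin:2015}. \citet{Donoho:2004} identified a similar heavy tail in higher criticism, caused by the smallest $p$-value, and \citet{Kabluchko:2014} showed how tails determine the maximizing window length of a scan statistic. The later transitions rest on a deterministic analysis of the partitions that nearly maximize the logrank statistic.

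Section~\ref{sec-ECP} proves the limit laws around the first transition. Section~\ref{sec-high} treats $p\gg n$. Section~\ref{sec-numerical} evaluates some of the formulas, and Section~\ref{sec-discussion} discusses consequences and limitations.

\section{End-Cut Preference with Few or Moderately Many Covariates}\label{sec-ECP}

Subject $i$ has a follow-up time $T_i\ge0$, a failure indicator $\delta_i$, and $p=p_n\ge1$ covariates.

\begin{assumption}[Null model]\label{asm:null}
The pairs $(T_i,\delta_i)$, $i\ge1$, are independent and identically distributed, $T_i$ has a continuous distribution, and $\PP(\delta_i=1)>0$. The $np$ covariate values are independent $\mathrm{Uniform}(0,1)$ variables, independent of these pairs.
\end{assumption}

\noindent We call the pairs $(T_i,\delta_i)$ the \emph{outcomes}. Failure and censoring times may be dependent. Since GS uses only ranks, other continuous covariate distributions give the same partitions.

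Let $t_1<\dots<t_D$ be the failure times, and let $Y_j$ be the number of subjects at risk at $t_j$. Subjects censored before $t_1$ do not enter the logrank statistic. We set them aside and label the other $m=Y_1$ subjects $1,\dots,m$. For a nonempty proper subset $A$ of these subjects, let $Y_j(A)$ count its members at risk at $t_j$, put $b_j(A)=Y_j(A)/Y_j$, and let $d_j(A)$ indicate that the $j$th failure belongs to $A$. The weighted logrank statistic is $Q(A)=N(A)^2/V(A)$, where
\[
N(A)=\sum_{j=1}^Dw_j\{d_j(A)-b_j(A)\},\qquad V(A)=\sum_{j=1}^Dw_j^2\,b_j(A)\{1-b_j(A)\}.
\]
Note that $Q(A)=Q(A^c)$. Write $d(A)$ for the number of failures in $A$.

\begin{assumption}[Weights]\label{asm:weights}
The weights are uniformly bounded functions of the outcomes and, almost surely, $\lim_{\varepsilon\downarrow0}\limsup_n\max_{j\le\varepsilon n}|w_j-1|=0$.
\end{assumption}

\noindent This covers $w_j\equiv1$. It also covers the Gehan and Tarone--Ware weights $(Y_j/m)^\alpha$ and positive powers of the Kaplan--Meier estimate $\hat S(t_j-)\ge Y_j/m$, by the part of \eqref{eq:regular} below that concerns $Y_j$.

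Call $A$ \emph{available} if its members have the $|A|$ smallest or the $|A|$ largest values of some covariate. Fix an integer $d_{\min}\ge0$, and call an available set \emph{admissible} if $A$ and $A^c$ each contain at least $d_{\min}$ failures. GS maximizes $Q$ over admissible sets. Ties are broken by any rule that uses only the outcomes and the covariate ranks among the $m$ subjects. Let $\hat Q$ be the maximum, $\hat A$ the smaller child, and $K=|\hat A|$. Let $\hat c$ be any cutpoint on the chosen covariate that induces this split. The search in \citet{Su:2025} is the case $p=1$, $d_{\min}=0$.

\subsection{The Main Result}

Put
\[
s=\max(d_{\min},1),\qquad\gamma_s=\frac{s^{2s}}{s!},\qquad
\beta_n=2\log(2p\log n)+\log\log(2p\log n)-\log\pi .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:null} and~\ref{asm:weights} hold.
\begin{enumerate}
\item[(a)] Suppose that $p/(\log\log n)^s\to\lambda\in[0,\infty)$, and put $\nu=2^{1-s}\gamma_s\lambda$. Then $\PP(K=s)\to1-e^{-\nu}$ and, for $a\in(0,1]$ and $y\in\mathbb R$,
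\[
\PP\big(s<K\le n^a,\ \hat Q\le\beta_n+2y\big)\to a\,e^{-\nu}\exp(-e^{-y}).
\]
\item[(b)] Suppose that $p/(\log\log n)^s\to\infty$ and $p=o(n^{s+1})$. Then $\PP(K=s)\to1$. If also $p=o(n^s)$, then $\PP(\hat Q\le yp^{1/s})\to\exp(-2\gamma_sy^{-s})$ for $y>0$.
\end{enumerate}
\end{theorem}

For $s=1$ we have $\nu=\lambda$. Requiring $s$ failures per child moves the threshold only to $(\log\log n)^s$, after which GS chooses the smallest child allowed.

The theorem also locates the cutpoint. Order statistics are independent of ranks. Hence, given the chosen covariate, side and $K$, the distance of $\hat c$ from that end lies between the $K$th and $(K+1)$th order statistics of $m$ independent uniform variables. As $m/n$ has a positive limit,
\begin{equation}\label{eq:cut}
n\min(\hat c,1-\hat c)/K\quad\text{is bounded away from $0$ and $\infty$ in probability.}
\end{equation}
Taking $\lambda=0$ in Theorem~\ref{thm:main}(a) therefore gives the following.

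\begin{corollary}\label{cor:one}
If $p$ is fixed, then $-\log\min(\hat c,1-\hat c)/\log n\Rightarrow\mathrm{Uniform}(0,1)$. In particular, $\PP\{\min(\hat c,1-\hat c)\le M_n/n\}\to0$ whenever $M_n=n^{o(1)}$.
\end{corollary}

Uncensored data with $w_j\equiv1$ satisfy both our assumptions and the bulk and overlap conditions of \citet{Su:2025}, so Theorem~1 of that paper is false as stated. Its proof infers the location of the maximum from the location of the largest marginal variance. That inference fails here because children of bounded size have statistics that are bounded in probability, whereas the maximum over the remaining sizes diverges.

\subsection{Auxiliary Lemmas}

Let $t_0=\inf\{t:\PP(T\le t,\delta=1)>0\}$ and $\theta=\PP(T>t_0)>0$. Almost surely, all failures occur after $t_0$, and for every $t>t_0$ a positive fraction of the subjects fail by time $t$. The strong law and the continuity of the distribution of $T$ then give, almost surely,
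\begin{equation}\label{eq:regular}
\frac mn\to\theta,\qquad\frac Dn\to\PP(\delta=1),\qquad
\lim_{\varepsilon\downarrow0}\limsup_n\max_{j\le\varepsilon m}\Big(1-\frac{Y_j}m+|w_j-1|\Big)=0 .
\end{equation}
We condition on outcomes satisfying \eqref{eq:regular}; unconditional limits follow by bounded convergence. The covariates then induce $p$ independent uniform orderings of the subjects. For one ordering, let $A_k$ be the set of its first $k$ subjects. Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line.

Fix $\varepsilon_0>0$ such that $J=\lceil\varepsilon_0m\rceil\le D$, $Y_J\ge3m/4$, and $w_j\ge1/2$ for $j\le J$. Define
\[
r_i=\#\{j:t_j\le T_i\},\qquad R(A)=\frac1m\sum_{i\in A}r_i,\qquad
H_i=\sum_{j\le r_i}\frac1{Y_j},\qquad a_i=\delta_iw_{r_i}-\sum_{j\le r_i}\frac{w_j}{Y_j}.
\]
Thus $r_i\ge1$, the $j$th failure has $r_i=j$, and $\#\{i:r_i<j\}=m-Y_j$. Also $N(A)=\sum_{i\in A}a_i$ and $|a_i|\le C(\delta_i+H_i)$. Put $W=\sum_jw_j^2\asymp m$ and $\sigma^2=m^{-1}\sum_ia_i^2$.

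We use two standard facts about sampling without replacement. First, if numbers $x_i$ sum to zero, then $(m-k)^{-1}\sum_{i\in A_k}x_i$ is a martingale in $k$. Second, the expectation of a convex function of the sample sum is at most its value under sampling with replacement \citep[Theorem~4]{Hoeffding:1963}. In particular, Hoeffding's inequality applies.

\begin{lemma}\label{lem:scores}
Let $q\ge1$ be a fixed integer.
\begin{enumerate}
\item[(i)] $\sum_ia_i=0$, $m\sigma^2=W-O(\log m)$, $\max_iH_i\le1+\log m$, and $\sum_iH_i^q=O(m)$.
\item[(ii)] $V(A)\ge cR(A)$ whenever $|A|\le m/2$.
\item[(iii)] $\PP\{\max_{k\le M}N(A_k)^2/k>x\}\le C_qx^{-q}\log M$ for $2\le M\le m/2$ and $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_j\in\mathbb R^m$ be the indicator of the $j$th failure minus $1/Y_j$ times the indicator of its risk set. It sums to zero, has squared norm $1-1/Y_j$, and is constant on every later risk set. So the $f_j$ are orthogonal, and $(a_i)=\sum_jw_jf_j$ gives the first two claims. The $Y_j$ are distinct integers, so the subject with the $h$th largest time has $H_i\le1+\log(m/h)$. This completes (i).

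For (ii), $b_j(A)\le2/3$ when $j\le J$. Hence
\[
12\,V(A)\ge\frac1m\sum_{j\le J}Y_j(A)=\frac1m\sum_{i\in A}\min(r_i,J)\ge\varepsilon_0R(A).
\]

For (iii), Doob's inequality, the convex comparison, the Marcinkiewicz--Zygmund inequality and (i) give $\E\max_{k\le h}N(A_k)^{2q}\le C_qh^q$ for $h\le m/2$. Apply Markov's inequality on each dyadic block of $k$.
\end{proof}

The next lemma describes how a small child can have a large statistic. We first note that
\begin{equation}\label{eq:small}
Q(A)=\{1+o(1)\}\,s^2/R(A)\qquad\text{uniformly when $d(A)=s$ and $R(A)=o(1)$.}
\end{equation}
Indeed, $|A|\le mR(A)=o(m)$, and only indices $j\le mR(A)$ contribute to $N$ and $V$. So \eqref{eq:regular} gives $V(A)\sim R(A)$ and $N(A)\to s$.

\begin{lemma}\label{lem:tail}
Let $x\to\infty$ and $2\le M\le m/2$, with $\log M$ bounded by a fixed power of $x$.
\begin{enumerate}
\item[(i)] For each $q$, outside an event of probability $O(x^{-q})$, every $k\le M$ with $Q(A_k)>x$ satisfies $k\le C_q\log x$ and $R(A_k)\le C\,d(A_k)^2/x$. In particular, $d(A_k)\ge1$.
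\item[(ii)] $\PP\{Q(A_k)>x\text{ and }d(A_k)>s\text{ for some }k\le M\}=O(x^{-s-1})$.
\item[(iii)] $\PP\{Q(A_k)>x\text{ and }d(A_k)=s\text{ for some }s<k\le M\}=o(x^{-s})$.
\item[(iv)] If $x=o(m)$, then $\PP\{Q(A_s)>x,\ d(A_s)=s\}\sim\gamma_sx^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $r_i/m$ lie in $[0,1]$ and have mean at least $3\varepsilon_0/4$, so $\PP\{R(A_k)<\varepsilon_0k/2\}\le e^{-ck}$. Take $k_0=C_q\log x$ with $C_q$ large, and apply Lemma~\ref{lem:scores}(iii) with a large exponent. Outside an event of probability $O(x^{-q})$,
\[
R(A_k)\ge\varepsilon_0k/2\ \text{ for all }k\ge k_0,\qquad N(A_k)^2\le k\sqrt x\ \text{ for all }k\le M.
\]
By Lemma~\ref{lem:scores}(ii), $Q(A_k)>x$ then forces $k<k_0$ and $R(A_k)<\varepsilon_0$. Every member of $A_k$ thus has $r_i<J$ and $H_i\le4r_i/(3m)$. It follows that $|N(A_k)|\le C\{d(A_k)+R(A_k)\}$ and $x<C\,d(A_k)^2/R(A_k)+C$. This proves (i).

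The values $r_i$ of the first $d$ failures met in the ordering form a uniform ordered sample from $\{1,\dots,D\}$. At most $y^d/d!$ tuples of $d$ positive integers have sum at most $y$, and $D(D-1)\cdots(D-d+1)\ge(D/e)^d$. These values therefore have sum at most $Cd^2m/x$ with probability at most $(Cd/x)^d$. Summing over $s<d\le k_0$ and using (i) proves (ii).

In (iii), apart from the exceptional event in (i), two events must occur. The values $r_i$ of the first $s$ failures met must have sum at most $Cm/x$, which has probability $O(x^{-s})$. Also, one of the first $s+1$ subjects must be censored with $r_i\le Cm/x$, which has probability $o(1)$ by \eqref{eq:regular}. These events are independent, since the relative order of the failures is independent of the positions of the censored subjects.

For (iv), the inequality $Q\le Cs^2/R+C$ holds when $R<\varepsilon_0$, and by (i) the sets with larger $R$ contribute $o(x^{-s})$. By \eqref{eq:small}, it remains to count the $s$-tuples of distinct positive integers with sum at most $\{1+o(1)\}s^2m/x$. Their number is asymptotic to $(s^2m/x)^s/s!$, and each has probability asymptotic to $m^{-s}$.
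\end{proof}

Larger children are described by the Ornstein--Uhlenbeck process $X(u)=e^{-u/2}B(e^u)$, where $B$ is standard Brownian motion. Dividing $[0,1]$ into $\lceil x\rceil$ equal pieces and using stationarity and the reflection principle gives
\begin{equation}\label{eq:unit}
\PP\Big\{\sup_{0\le u\le1}X(u)^2>x\Big\}\le C\sqrt x\,e^{-x/2},\qquad x\ge1.
\end{equation}
Put $L=\log m$, $\ell=\lceil L^8\rceil$, $u_k=\log\{k/(m-k)\}$ and $v_k=k(m-k)/m$.

\begin{lemma}\label{lem:coupling}
A uniform ordering can be constructed jointly with $X$ so that $X$ is independent of the subjects in the first $s$ and last $s$ positions and, with probability $1-O(L^{-2})$,
\[
\big|\,Q(A_k)^{1/2}-|X(u)|\,\big|\le CL^{-1/2}\qquad\text{whenever }\ell\le k\le m-\ell\text{ and }|u-u_k|\le L^{-2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the numerator.} The martingale $M_k=\sqrt{m-1}\,N(A_k)/\{\sigma(m-k)\}$ has $\E M_k^2=e^{u_k}$. Its $k$th increment is $\sqrt{m-1}\,\xi_k/\{\sigma(m-k)\}$, where $\xi_k$ is the $k$th score drawn minus the mean of the $m-k+1$ scores not drawn earlier. We have $\E\xi_k^4\le C$. The conditional variance of $\xi_k$ is the empirical variance of a simple random sample of size $m-k+1$, so its standard deviation is at most $C(m-k)^{-1/2}$.

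By the Skorokhod embedding \citep[Theorem~A.1]{Hall:1980}, we may take $M_k=B(\tau_k)$ for nondecreasing times $\tau_k$ whose increments satisfy
\[
\E(\Delta\tau_k\mid\text{past})=\E\{(\Delta M_k)^2\mid\text{past}\},\qquad
\E\{(\Delta\tau_k)^2\mid\text{past}\}\le C\,\E\{(\Delta M_k)^4\mid\text{past}\}.
\]
Separating the martingale and predictable parts of $\tau_k$ gives
\[
\|\tau_k-e^{u_k}\|_2\le C\Big\{\sum_{l\le k}\frac{m^2}{(m-l)^4}\Big\}^{1/2}+C\sum_{l\le k}\frac m{(m-l)^{5/2}}
\le\frac{Ce^{u_k}}{\sqrt{v_k}}.
\]
Choose a grid of integers from $\ell$ to $m-\ell$ whose consecutive values $u_k$ differ by between $L^{-2}$ and $3L^{-2}$. Since $v_k\asymp me^{-|u_k|}$, the sum of $1/v_k$ over the grid is $O(L^2/\ell)$. By Chebyshev's inequality, $|\tau_ke^{-u_k}-1|\le L^{-2}$ on the whole grid with probability $1-O(L^6/\ell)$. Monotonicity then gives $|\log\tau_k-u_k|\le5L^{-2}$ for all $\ell\le k\le m-\ell$, and so
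\[
N(A_k)/(\sigma\sqrt{v_k})=\{1+O(L^{-2})\}\,X(\log\tau_k).
\]
By the reflection principle and a union bound, outside an event of probability $O(L^3e^{-cL})$, the process $X$ on $[-L,L]$ is bounded by $L^{1/2}$ and varies by at most $L^{-1/2}$ over distances up to $6L^{-2}$. Hence $N(A_k)/(\sigma\sqrt{v_k})=X(u)+O(L^{-1/2})$ for the stated $k$ and $u$.

\emph{Step 2: the denominator.} The difference $b_j(A_k)-k/m$ is the sum over $i\in A_k$ of $\mathbf 1\{r_i\ge j\}/Y_j-1/m$. These numbers have mean zero and mean square at most $1/(mY_j)$. For $h\le m/2$, Doob's inequality gives
\[
\E\max_{k\le h}|V(A_k)-Wv_k/m|\le C\sum_j\E\max_{k\le h}|b_j(A_k)-k/m|\le C\sum_j\Big(\frac h{mY_j}\Big)^{1/2}\le C\sqrt h.
\]
Sum over dyadic blocks from both ends. The largest relative error over $\ell\le k\le m-\ell$ then has expectation $O(\ell^{-1/2})=O(L^{-4})$. Thus, with probability $1-O(L^{-2})$, $V(A_k)=\sigma^2v_k\{1+O(L^{-2})\}$ throughout this range.

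\emph{Step 3: independence.} Draw an ordered sample of $2s$ distinct subjects, independently of the ordering and the Brownian motion in Step~1. Move them to the $2s$ end positions by successive transpositions. The new ordering is uniform, because its law is invariant under relabeling of the subjects. Each $N(A_k)$ changes by $O(L)$, which is $O(L^{-3}\sqrt{v_k})$ in our range. Combine Step~1 for the old ordering with Step~2 for the new one.
\end{proof}

Finally, we need the theorem of \citet{Darling:1956}; see also \citet[Theorem~1.9.1]{Csorgo:1981}. In our normalization, it states that
\begin{equation}\label{eq:DE}
\PP\Big\{\sup_{0\le u\le h}X(u)^2\le2\log h+\log\log h-\log\pi+2y\Big\}\to\exp(-e^{-y}),\qquad h\to\infty.
\end{equation}

\begin{lemma}\label{lem:OU}
Let $X_1,\dots,X_p$ be independent copies of $X$, with $p\le L$, and fix $a\in(0,1)$. Let $I_1=\{u:u'\le|u|\le u''\}$ and $I_2=[-u',u']$, where $u'\sim(1-a)L$ and $u''\sim L$. Then
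\[
\PP\Big\{\max_{l\le p}\sup_{u\in I_i}X_l(u)^2\le\beta_n+2y_i,\ i=1,2\Big\}\to\exp\{-ae^{-y_1}-(1-a)e^{-y_2}\}.
\]
\end{lemma}

\begin{proof}
There are $3p$ path segments. Delete an initial piece of length $\sqrt L$ from each. By \eqref{eq:unit}, this changes the probability by $O(p\sqrt{L\beta_n}\,e^{-\beta_n/2})=O(L^{-1/2})$. The process $X$ is Markov, and for $h\ge1$ the law of $(X(0),X(h))$ is within $Ce^{-h/2}$ of the product law in total variation. The shortened segments are therefore within $O(pe^{-\sqrt L/2})=o(1)$ of being independent, and the probability factorizes up to $o(1)$.

The same argument applies to consecutive segments of a single path. So the factor for $I_1$ is, up to $o(1)$, the corresponding probability for one interval of length $p|I_1|\sim2apL$. By \eqref{eq:DE}, it tends to $\exp(-ae^{-y_1})$. The factor for $I_2$ is treated in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

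\begin{proof}
Let $G_0$ be the largest statistic among available sets with $|A|=d(A)=s$, and let $G_0=0$ if there is none. All such sets are admissible. Suppose that $x\to\infty$ and $x=o(m)$. Each end of an ordering yields such a set with $Q>x$ with the probability in Lemma~\ref{lem:tail}(iv). Counting pairs of tuples shows that both ends do so with probability $O(x^{-2s})$. Hence
\begin{equation}\label{eq:G0}
\PP(G_0\le x)=\big[1-\{2\gamma_s+o(1)\}x^{-s}\big]^p .
\end{equation}
Let $G'(M)$ be the largest statistic among all other admissible sets of size at most $M$. Under the conditions of Lemma~\ref{lem:tail}, its parts (i)--(iii) give
\begin{equation}\label{eq:others}
\PP\{G'(M)>x\}=o(px^{-s}).
\end{equation}

\emph{Part (a).} Here $\beta_n\sim2\log\log n$. By \eqref{eq:others}, $G'(\ell)\le\beta_n/2$ with probability tending to one. By Hoeffding's inequality, all available sets with $\ell\le|A|\le m/2$ are admissible, except with probability $O(pe^{-c\ell})$. For $a\in(0,1)$, let $G_1$ and $G_2$ be the maxima of $Q$ over available sets with $\ell\le|A|\le n^a$ and $n^a<|A|\le m/2$, respectively.

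Apply Lemma~\ref{lem:coupling} independently to each covariate. Then $G_1$ and $G_2$ differ by $o_p(1)$ from the two maxima in Lemma~\ref{lem:OU}, with $u'=|u_{\lfloor n^a\rfloor}|$ and $u''=|u_\ell|$. Those two maxima are independent of $G_0$. By \eqref{eq:G0}, $\PP(G_0\le\beta_n+z)\to e^{-\nu}$ for every fixed $z$.

Thus $G_0-\beta_n$ escapes to $+\infty$ with limiting probability $1-e^{-\nu}$, and then $K=s$. Otherwise it escapes to $-\infty$, and $\hat Q=\max(G_1,G_2)$. The probability in (a) therefore tends to
\[
e^{-\nu}\int_{-\infty}^yae^{-z}\exp(-ae^{-z})\exp\{-(1-a)e^{-z}\}\,dz=a\,e^{-\nu}\exp(-e^{-y}).
\]
The case $a=1$ follows from the limit law of $\max(G_1,G_2)$.

\emph{Part (b).} Passing to subsequences, we may assume that $p=O(m^s)$ or $p/m^s\to\infty$.

In the first case, take $x=yp^{1/s}$ with $y>0$ fixed. If $p>L$, then \eqref{eq:others} applies with $M=m/2$. If $p\le L$, it applies with $M=\ell$. In that situation Lemma~\ref{lem:coupling} and \eqref{eq:unit} show that a set of size between $\ell$ and $m/2$ exceeds $x$ with probability $O(pL^{-2}+pLe^{-x/3})$, which vanishes because $x/\log L\to\infty$. Either way, $G'(m/2)=o_p(p^{1/s})$. Choose $x'\to\infty$ with $x'=o(p^{1/s})$ and $\PP\{G'(m/2)>x'\}\to0$. By \eqref{eq:G0}, $\PP(G_0>x')\to1$. Hence $\hat Q=G_0$ and $K=s$ with probability tending to one. When $p=o(m^s)$, \eqref{eq:G0} also gives the limit law of $\hat Q$.

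In the second case, let $F_s$ be the set of the $s$ earliest failures. Each covariate makes it available with probability $2/\binom ms$, so it is available with probability tending to one. By \eqref{eq:small}, $Q(F_s)\sim2sm/(s+1)$. Apply Lemma~\ref{lem:tail}(i)--(ii) with $x=M=m/2$. Since $p=o(m^{s+1})$, with probability tending to one $d(\hat A)=s$ and $R(\hat A)=O(1/m)$. Any such set other than $F_s$ has $mR(A)\ge s(s+1)/2+1$, and by \eqref{eq:small} its statistic is smaller than $Q(F_s)$. Thus $\hat A=F_s$.
\end{proof}

\section{End-Cut Preference with More Covariates than Subjects}\label{sec-high}

We now let $p/n\to\infty$ with no upper bound on $p$. In this section, $w_j\equiv1$ and $d_{\min}=0$.

\begin{assumption}[Early censoring]\label{asm:early}
A version of $\PP(\delta=1\mid T=t)$ converges to some $\rho\in(0,1]$ as $t\downarrow t_0$.
\end{assumption}

\noindent Under independent censoring, this holds if both hazards have finite right limits at $t_0$ and that of the failure hazard is positive. Without censoring, $\rho=1$.

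Let $F_k$ be the set of the $k$ earliest failures, and put
\[
q_k=Q(F_k),\qquad k_*=\sqrt{\frac{3\rho m}{1+\rho}} .
\]
We will show that GS selects one of the sets $F_k$, and that $q_k$ peaks near $k_*$.

Assumption~\ref{asm:early} is used through the bounds
\begin{equation}\label{eq:early}
m-Y_j\le\Gamma j\quad(j\le D),\qquad\max_{j\le4\sqrt m}|m-Y_j-j/\rho|=o(\sqrt m).
\end{equation}
These hold with $\Gamma=O_p(1)$ and with $o_p$ in place of $o$. To see this, condition on the $T_i$ and list the subjects with $T_i>t_0$ in time order. Their failure indicators are independent, and $m-Y_j$ is the distance between the first and $j$th failures in the list. The first $cn$ indicators dominate independent Bernoulli$(\rho/2)$ variables. The strong law gives the first bound for $j\le c'n$, and for larger $j$ it is trivial. The first $O(\sqrt n)$ indicators have means $\rho+o(1)$, so Kolmogorov's inequality gives the second bound.

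By the subsequence criterion for convergence in probability, it therefore suffices to treat fixed outcome sequences satisfying \eqref{eq:regular} and \eqref{eq:early} with constant $\Gamma$. A statement made for $k=o(m)$ or $|A|=o(m)$ holds uniformly below any given sequence of order $o(m)$.

\subsection{An Auxiliary Lemma}

The first step is to show that only unbalanced partitions can come close to the largest possible statistic.

\begin{lemma}\label{lem:global}
\begin{enumerate}
\item[(i)] Every $A$ satisfies $Q(A)\le2m/\{1+|N(A)|/(3m)\}$.
\item[(ii)] If $|A|\le m/2$ and $Q(A)\ge\{2-o(1)\}m$, then $|A|=o(m)$.
\item[(iii)] If $|A|=o(m)$ and $N(A)\le0$, then $Q(A)=o(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we may assume $N(A)>0$, taking the complement if necessary. Let $j_1<\dots<j_d$ index the failures in $A$. Put $z_l=1-b_{j_l}(A)$, $\zeta_l=z_l+\dots+z_d$ and $n_l=d-l+1$. Then $b_{j_l}(A)\ge n_l/m$ and $\zeta_l\le n_l$, so
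\[
n_l-\zeta_l=\sum_{h\ge l}b_{j_h}(A)\ge\frac{n_l^2}{2m}\ge\frac{\zeta_l^2}{2m}.
\]
Consequently,
\[
mV(A)\ge\sum_lz_ln_l\ge\sum_lz_l\Big(\zeta_l+\frac{\zeta_l^2}{2m}\Big)\ge\int_0^{\zeta_1}\Big(u+\frac{u^2}{2m}\Big)du=\frac{\zeta_1^2}2+\frac{\zeta_1^3}{6m}.
\]
Since $N(A)\le\zeta_1$, this proves (i).

In (ii), part (i) gives $N(A)=o(m)$, so $V(A)=N(A)^2/Q(A)=o(m)$. By Lemma~\ref{lem:scores}(ii), $R(A)=o(m)$. Now use $|A|\le\#\{i:r_i<\varepsilon m\}+R(A)/\varepsilon$ and \eqref{eq:regular}.

In (iii), $|N(A)|\le\sum_{i\in A}H_i$. Treating $r_i\le J$ and $r_i>J$ separately gives $mH_i^2/r_i\le C(1+H_i^2)$. Two applications of the Cauchy--Schwarz inequality and Lemma~\ref{lem:scores} yield
\[
N(A)^2\le CR(A)\sum_{i\in A}(1+H_i^2)\le CV(A)\sqrt{m|A|}.\qedhere
\]
\end{proof}

\subsection{Expansion for $q_k$}

We next compare consecutive sets $F_k$.

\begin{lemma}\label{lem:qk}
We have $q_1=m-1$. For $k=o(m)$, we have $q_k\sim2km/(k+1)$ and
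\begin{equation}\label{eq:ratio}
\log\frac{q_{k+1}}{q_k}=\log\Big\{1+\frac1{k(k+2)}\Big\}-\frac{1+o(1)}{3m}-\eta_k,\qquad\eta_k\ge0 .
\end{equation}
For each fixed $\varepsilon\in(0,1)$, $q_k$ is strictly increasing for $k\le(1-\varepsilon)k_*$ and strictly decreasing for $(1+\varepsilon)k_*\le k=o(m)$.
\end{lemma}

\begin{proof}
Put $E_k=\sum_{j\le k}(k-j+1)/Y_j$ and $B_k=\sum_{j\le k}(k-j+1)^2/Y_j^2$. Then $N(F_k)=k-E_k$ and $V(F_k)=E_k-B_k$. With $\alpha_k=E_k/k$ and $\phi_k=B_k/E_k$,
\[
q_k=\frac{k^2}{E_k}\cdot\frac{(1-\alpha_k)^2}{1-\phi_k}.
\]
Let $\Delta$ denote the forward difference in $k$. Since $Y_j\sim m$ for $j=o(m)$,
\[
E_k\sim\frac{k(k+1)}{2m},\qquad\Delta E_k\sim\frac{k+1}m,\qquad\phi_k\sim\frac{2k+1}{3m},\qquad\Delta B_k\sim\frac{(k+1)^2}{m^2}.
\]
The formulas for $q_1$ and $q_k$ follow, and
\[
\Delta\alpha_k=\frac{\Delta E_k-\alpha_k}{k+1}\sim\frac1{2m},\qquad
\Delta\phi_k=\frac{\Delta B_k-\phi_k\Delta E_k}{E_{k+1}}\sim\frac2{3m}.
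\]
This gives \eqref{eq:ratio} with $e^{\eta_k}=kE_{k+1}/\{(k+2)E_k\}$, that is,
\[
e^{\eta_k}-1=\frac1{(k+2)E_k}\sum_{j=1}^{k+1}(2j-k-2)\Big(\frac1{Y_j}-\frac1m\Big).
\]
The coefficients $2j-k-2$ increase and sum to zero, and $1/Y_j$ increases, so $\eta_k\ge0$. By \eqref{eq:early}, $\eta_k=O(1/m)$, and $\eta_k\sim1/(3\rho m)$ for $c\sqrt m\le k\le3\sqrt m$ with any fixed $c>0$.

It follows that \eqref{eq:ratio} is positive for $k\le c\sqrt m$ if $c$ is small, and negative for $k\ge3\sqrt m$. In between, it equals $k^{-2}-k_*^{-2}+o(1/m)$.
\end{proof}

To compare a set $A$ containing $d$ failures with $F_d$, define its \emph{excess} $g(A)=mR(A)-d(d+1)/2$. If its failures have indices $j_1<\dots<j_d$, then
\begin{equation}\label{eq:excess}
g(A)=\sum_{l=1}^d(j_l-l)+\sum_{i\in A,\ \delta_i=0}r_i .
\end{equation}
So $g(A)$ is a nonnegative integer, and it vanishes only for $A=F_d$.

\begin{lemma}\label{lem:compare}
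Consider sets with $|A|=o(m)$ and $N(A)>0$, and write $d=d(A)\ge1$.
\begin{enumerate}
\item[(i)] $Q(A)\le q_d/\{1+c\,g(A)/d^2\}$.
\item[(ii)] If $d\ge2$ and $A\ne F_d$, then $Q(A)<q_{d-1}$.
\item[(iii)] For $1\le k<d$, at most $C^{d-k}$ of these sets have $d$ failures and $Q(A)\ge q_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Y_j(A)\ge Y_j(F_d)$ for every $j$, so $0<N(A)\le N(F_d)$. The integer
\[
g'=\sum_{j\le J}\{Y_j(A)-Y_j(F_d)\}=\sum_{i\in A}\min(r_i,J)-\frac{d(d+1)}2
\]
is at least $c\,g(A)$, by a termwise comparison with \eqref{eq:excess}. For $j\le J$ we have $b_j(A)=o(1)$, so each additional subject at risk raises $b_j(1-b_j)$ by at least $\{1-o(1)\}/m$. Since $V(F_d)\sim d(d+1)/(2m)$,
\begin{equation}\label{eq:compare}
\frac{q_d}{Q(A)}\ge1+\frac{\{2-o(1)\}g'}{d(d+1)}.
\end{equation}
This proves (i).

In (ii), $g'\ge1$. By \eqref{eq:ratio}, $q_d/q_{d-1}\le1+1/(d^2-1)$, which is smaller than the right side of \eqref{eq:compare} when $d\ge3$. When $d=2$, the vector $(Y_1(A),Y_2(A),Y_3(A))$ dominates $(3,1,0)$ or $(2,1,1)$. Thus $N(A)\le2-4/m$ and $V(A)\ge4/m-10/m^2$, so $Q(A)\le(m-2)^2/(m-5/2)<m-1=q_1$.

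For (iii), summing \eqref{eq:ratio} gives $q_d/q_k\le1+(d-k)/\{k(d+1)\}$. By (i), $Q(A)\ge q_k$ forces
\[
g(A)\le Cd(d-k)/k\le2C(d-k)^2 .
\]
The set $A$ is determined by the nondecreasing sequence $(j_l-l)$, which is an integer partition, and by its censored members. Therefore, for $z>0$,
\[
\sum_{A:\,d(A)=d}e^{-zg(A)}\le\prod_{l\ge1}(1-e^{-zl})^{-1}\prod_{i=1}^m(1+e^{-zr_i})\le e^{C/z}.
\]
Here the first product is at most $\exp\{\pi^2/(6z)\}$. For the second, \eqref{eq:early} and $D\asymp m$ imply that the $l$th smallest $r_i$ is at least $cl$. Taking $z=1/(d-k)$ proves (iii).
\end{proof}

The count in (iii) grows only geometrically in $d-k$. Each additional member reduces the chance that a set is available by a factor tending to infinity, so these competitors will be negligible.

\subsection{ECP for Arbitrarily Large $p$}

\begin{theorem}\label{thm:high}
Let Assumptions~\ref{asm:null} and~\ref{asm:early} hold, with $w_j\equiv1$, $d_{\min}=0$ and $p/n\to\infty$. For every $\varepsilon\in(0,1)$,
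\[
\PP\big\{\hat A=F_K\text{ and }K\le(1+\varepsilon)k_*\big\}\to1,
\]
and, in probability,
\[
\max_{1\le l\le(1-\varepsilon)k_*}\bigg|\,\PP(K<l\mid\mathrm{outcomes})-\exp\Big\{-2p\Big/\binom ml\Big\}\bigg|\to0 .
\]
\end{theorem}

\begin{proof}
Put $\mu_l=2p/\binom ml$. A given set of size $l$ is available with probability $1-(1-\mu_l/p)^p$. This is at most $\mu_l$, at least $1-e^{-\mu_l}$, and equal to $1-e^{-\mu_l}+O(1/p)$ uniformly in $l$.

Let $\bar k=\lfloor3\sqrt m\rfloor$ and $\omega=\min(\mu_1,m^{1/4})\to\infty$. Let $k$ be the largest integer at most $\bar k$ with $\mu_k\ge\omega$. For $l\le\bar k+1$ we have $\mu_l/\mu_{l+1}\ge\sqrt m/4$. Thus $\sum_{l\le k}e^{-\mu_l}\to0$, and $F_1,\dots,F_k$ are all available with probability tending to one. We work on this event. If $k<\bar k$, then also $\mu_{k+2}\le4\omega/\sqrt m\to0$.

We first show that $\hat A$ is small. Along subsequences, either $k\to\infty$ or $k$ is bounded. In the first case, $\hat Q\ge q_k\sim2m$, and Lemma~\ref{lem:global}(ii) applies. In the second case, $p\le m^C$ and $\hat Q\ge m-1$, so Lemma~\ref{lem:tail}(i) with $x=M=m/2$ gives $K\le C\log m$ with probability tending to one. In both cases there is a deterministic $m'=o(m)$ with $\PP(K\le m')\to1$. Lemma~\ref{lem:global}(iii) then gives $N(\hat A)>0$, so Lemma~\ref{lem:compare} applies to $\hat A$.

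Write $d=d(\hat A)$. If $d\le k$, then $F_d$ is available, and Lemma~\ref{lem:compare}(i) forces $\hat A=F_d$. If $d=k+1$, then $Q(\hat A)\ge q_k$, and Lemma~\ref{lem:compare}(ii) forces $\hat A=F_{k+1}$. If $k=\bar k$, then $d>k$ is impossible, since $Q(\hat A)\le q_d<q_k$ by Lemma~\ref{lem:qk}. If $k<\bar k$, Lemma~\ref{lem:compare}(iii) bounds the probability that $d\ge k+2$ by
\[
o(1)+\sum_{l=k+2}^{m'}C^{l-k}\mu_l=o(1)+O(\mu_{k+2})\to0,
\]
because $\mu_{l+1}/\mu_l\to0$ uniformly for $l\le m'$.

Hence, with probability tending to one, $\hat A=F_K$, and $K$ maximizes $q_l$ over those $l\le k+1$ for which $F_l$ is available. If $K>1$, then $F_{K-1}$ is available, so $q_K\ge q_{K-1}$. Lemma~\ref{lem:qk}, with $\varepsilon/2$ in place of $\varepsilon$, gives $K\le(1+\varepsilon)k_*$.

Finally, let $l\le(1-\varepsilon)k_*$, so that $q_1<\dots<q_l$. If $l\le k+1$, then $K\ge l$ exactly when $F_l$ is available. If $l\ge k+2$, then $K<l$ and $\mu_l\le\mu_{k+2}\to0$. The exceptional event does not depend on $l$, which proves the uniform limit.
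\end{proof}

Together with Theorem~\ref{thm:main}, this covers every growth rate of $p$. It also shows exactly when the conclusion stated by \citet{Su:2025} holds.

\begin{corollary}\label{cor:phases}
Let Assumptions~\ref{asm:null} and~\ref{asm:early} hold, with $w_j\equiv1$ and $d_{\min}=0$. Put $\kappa=\{3\rho\theta/(1+\rho)\}^{1/2}$.
\begin{enumerate}
\item[(a)] If $n^k\ll p\ll n^{k+1}$ for an integer $k\ge1$, then $\PP(K=k)\to1$. If $p/n^k\to\lambda\in(0,\infty)$ with $k\ge2$, then $\PP(K\in\{k-1,k\})\to1$ and $\PP(K=k-1)\to\exp(-2\lambda\,k!/\theta^k)$.
\item[(b)] If $\liminf_n\log p/(\sqrt n\log n)\ge\kappa/2$, then $K/\sqrt n\to\kappa$ in probability.
\item[(c)] $\min(\hat c,1-\hat c)=O_p(1/n)$ if and only if $p/\log\log n\to\infty$ and $\log p=O(\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:high} and $\binom mk\sim(\theta n)^k/k!$. For (b), $k_*\sim\kappa\sqrt n$, and $\log\binom ml\sim\frac12l\log n$ when $l\asymp\sqrt n$.

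By \eqref{eq:cut}, the property in (c) is equivalent to $K=O_p(1)$. This fails along any subsequence on which $p/\log\log n$ has a finite limit, by Theorem~\ref{thm:main}(a). It also fails along any subsequence on which $\log p/\log n\to\infty$, by Theorem~\ref{thm:high}. Conversely, under the two stated conditions, apply Theorem~\ref{thm:main}(b) along subsequences with $p=O(n)$ and Theorem~\ref{thm:high} along those with $p/n\to\infty$.
\end{proof}

\section{Numerical Illustration}\label{sec-numerical}

The following values come from the exact formulas above; no simulation is involved. For $n=100$ uncensored subjects, $q_1=99$, $q_2\approx131.1$ and $q_3\approx146.5$. With $p=100$ noise covariates, $F_1$ is available with probability $1-0.98^{100}\approx0.87$. With at least this probability, pure noise produces a nominal $\chi^2(1)$ statistic of $99$ or more.

With $p=5000$, the set $F_1$ is virtually certain to be available, while $F_2$ and $F_3$ are available with probabilities about $0.87$ and $0.06$. Theorem~\ref{thm:high} approximates $\PP(K\ge2)$ and $\PP(K\ge3)$ by these two numbers. The limiting size $k_*$ is $\sqrt{3n/2}$ without censoring. In the null simulation model of \citet{Su:2025}, where the failure and censoring hazards are equal, it is asymptotic to $\sqrt n$.

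\section{Discussion}\label{sec-discussion}

ECP in survival trees has two sources. With few covariates, the maximum comes from many nearly independent scales of child size, all equally likely to win. With many covariates, it comes from small sets of early failures, whose variance estimates are close to zero. The first transition occurs on the scale $\log\log n$, so the limits in Theorem~\ref{thm:main}(a) should not be expected to be accurate at ordinary sample sizes.

The results also quantify how ECP hides signals. The outcome distribution is arbitrary, so it may be generated by additional informative covariates that are independent of the noise. Take $w_j\equiv1$ and $d_{\min}=0$. When $\log\log n\ll p\ll n$, the best noise split has a statistic of order $p$, far above the order $\log(p\log n)$ suggested by $\chi^2$ tails. An informative split whose statistic is $o_p(p)$ therefore loses. When $\log p/\log n\to\infty$, noise attains $\{2-o_p(1)\}m$. By Lemma~\ref{lem:global}(ii), every split with both children of order $n$ then loses, however strong its effect.

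The proof for few covariates extends to regression trees. Step~1 of Lemma~\ref{lem:coupling} and Lemma~\ref{lem:scores}(iii) with $q=2$ need only centered scores with a bounded fourth moment and a variance bounded below. Take $m=n$ and let the $a_i$ be the centered responses, so that the least-squares criterion is $N(A_k)^2/v_k$. Children smaller than $\ell$ contribute $O_p(\sqrt{\log\ell})$, and Lemma~\ref{lem:OU} gives $\log K/\log n\Rightarrow\mathrm{Uniform}(0,1)$ for $p=1$. This confirms the conjecture of \citet{Cattaneo:2024} for errors with a finite fourth moment, a stronger moment condition than theirs.

Our theorems concern the root split with mutually independent noise covariates, and Theorem~\ref{thm:high} concerns the unweighted statistic. Correlated covariates, deeper nodes, and the smooth surrogate studied by \citet{Su:2025} are not treated here.

\begin{thebibliography}{99}

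\bibitem[Breiman et al.(1984)]{Breiman:1984}
Breiman, L., Friedman, J., Olshen, R., and Stone, C.~(1984). \textit{Classification and Regression Trees}. Wadsworth, Belmont, CA.

\bibitem[Cattaneo, Klusowski, and Tian(2024)]{Cattaneo:2024}
Cattaneo, M.~D., Klusowski, J.~M., and Tian, P.~M.~(2024). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

\bibitem[Cattaneo, Klusowski, and Yu(2026)]{Cattaneo:2026}
Cattaneo, M.~D., Klusowski, J.~M., and Yu, R.~(2026). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

\bibitem[Cs\"org\H{o} and R\'ev\'esz(1981)]{Csorgo:1981}
Cs\"org\H{o}, M.~and R\'ev\'esz, P.~(1981). \textit{Strong Approximations in Probability and Statistics}. Academic Press, New York.

\bibitem[Darling and Erd\H{o}s(1956)]{Darling:1956}
Darling, D.~A.~and Erd\H{o}s, P.~(1956). A limit theorem for the maximum of normalized sums of independent random variables. \textit{Duke Mathematical Journal}, \textbf{23}: 143--155.

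\bibitem[Donoho and Jin(2004)]{Donoho:2004}
Donoho, D.~and Jin, J.~(2004). Higher criticism for detecting sparse heterogeneous mixtures. \textit{The Annals of Statistics}, \textbf{32}: 962--994.

\bibitem[Ferger(2025)]{Ferger:2025}
Ferger, D.~(2025). On the supremum and its location of the standardized uniform empirical process. arXiv:2512.17674.

\bibitem[Hall and Heyde(1980)]{Hall:1980}
Hall, P.~and Heyde, C.~C.~(1980). \textit{Martingale Limit Theory and Its Application}. Academic Press, New York.

\bibitem[Hoeffding(1963)]{Hoeffding:1963}
Hoeffding, W.~(1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, \textbf{58}: 13--30.

\bibitem[Ishwaran(2015)]{Ishwaran:2015}
Ishwaran, H.~(2015). The effect of splitting on random forests. \textit{Machine Learning}, \textbf{99}: 75--118.

\bibitem[Kabluchko and Wang(2014)]{Kabluchko:2014}
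Kabluchko, Z.~and Wang, Y.~(2014). Limiting distribution for the maximal standardized increment of a random walk. \textit{Stochastic Processes and their Applications}, \textbf{124}: 2824--2867.

\bibitem[Kellerer and Chmelevsky(1983)]{Kellerer:1983}
Kellerer, A.~M.~and Chmelevsky, D.~(1983). Small-sample properties of censored-data rank tests. \textit{Biometrics}, \textbf{39}: 675--682.

\bibitem[LeBlanc and Crowley(1993)]{LeBlanc:1993}
LeBlanc, M.~and Crowley, J.~(1993). Survival trees by goodness of split. \textit{Journal of the American Statistical Association}, \textbf{88}: 457--467.

\bibitem[Mantel(1966)]{Mantel:1966}
Mantel, N.~(1966). Evaluation of survival data and two new rank order statistics arising in its consideration. \textit{Cancer Chemotherapy Reports}, \textbf{50}: 163--170.

\bibitem[Peto and Peto(1972)]{Peto:1972}
Peto, R.~and Peto, J.~(1972). Asymptotically efficient rank invariant test procedures. \textit{Journal of the Royal Statistical Society, Series A}, \textbf{135}: 185--207.

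\bibitem[Schmid, Wright, and Ziegler(2016)]{Schmid:2016}
Schmid, M., Wright, M.~N., and Ziegler, A.~(2016). On the use of Harrell's C for clinical risk prediction via random survival forests. \textit{Expert Systems with Applications}, \textbf{63}: 450--459.

\bibitem[Segal(1988)]{Segal:1988}
Segal, M.~R.~(1988). Regression trees for censored data. \textit{Biometrics}, \textbf{44}: 35--47.

\bibitem[Su(2025)]{Su:2025}
Su, X.~(2025). End-cut preference in survival trees. arXiv:2509.18477.

\bibitem[Vandin et al.(2015)]{Vandin:2015}
Vandin, F., Papoutsaki, A., Raphael, B.~J., and Upfal, E.~(2015). Accurate computation of survival statistics in genome-wide studies. \textit{PLoS Computational Biology}, \textbf{11}: e1004071.

\end{thebibliography}
\end{document}
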